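\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}

\title{Near Tight Memory Lower Bounds for\\ Kernel Embeddings via Monomial Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodruff and Zandieh (2020) spectrally approximate the polynomial and Gaussian kernels on $n$ points by a weighted list of $\widetilde O(s/\epsilon^2)$ monomials, where $s$ bounds the statistical dimension. The list is short, but their algorithm stores about $ns/\epsilon^2$ numbers to find it. We prove unconditional memory lower bounds for every algorithm that finds such a list in polylogarithmically many passes over data presented one coordinate at a time. When the degree, or the squared radius, is a large enough multiple of $\log n$, and $\poly(\log n)\le s\le\epsilon^2n/16$, we show that $\widetilde\Omega(ns/\epsilon^2)$ bits are necessary. Their memory is therefore optimal up to logarithmic factors. At constant accuracy, and with $n$ polynomial in $s$, we show that $ns^{1/2-o(1)}$ bits are necessary already for the quadratic kernel and for the Gaussian kernel on the unit ball. For every fixed degree, a three-pass algorithm attains this square root when $n$ is a large enough polynomial in the dimension. In contrast, one pass over the entries in arbitrary order requires $\Omega(ns)$ bits for the quadratic kernel.
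\end{abstract}

\section{Introduction}
A kernel method works with a feature space that is far too large to write down. Feature sampling replaces this space by a few of its coordinates. For the polynomial and Gaussian kernels these coordinates are monomials, so the result is an explicit list of interaction terms, which is easy to store and to evaluate on new points. Woodruff and Zandieh \cite{WZ20} showed that a nearly shortest list can be found by adaptive sampling, in time that is nearly linear in the input up to an additive term $n\cdot\poly(s)$. That term is spent on sketches that assign about $s/\epsilon^2$ numbers to every data point. We study how much of this information an algorithm has to keep.

\subsection{Problem Definition}
Let $X\in\RR^{d\times n}$ have columns $x_1,\dots,x_n$. For a tuple $\alpha\in[d]^t$, write $x^\alpha=x_{\alpha_1}\cdots x_{\alpha_t}$. The degree-$q$ polynomial kernel $\langle x,x'\rangle^q$ has the features $x^\alpha$ for $\alpha\in[d]^q$. The Gaussian kernel $e^{-\|x-x'\|^2/2}$ has the features $e^{-\|x\|^2/2}x^\alpha/\sqrt{t!}$ for all $t\ge0$ and $\alpha\in[d]^t$. Let $\Phi$ be the matrix with one row per feature and one column per point. The kernel matrix is $K=\Phi^\top\Phi$, and its \emph{statistical dimension} is $s_\lambda=\tr(K(K+\lambda I)^{-1})$.

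A \emph{sampling matrix} $\Pi$ is any matrix whose rows are multiples of standard basis vectors. We call it \emph{valid} if $\widetilde K=\Phi^\top\Pi^\top\Pi\Phi$ satisfies
\begin{equation}\label{eq:spec}
\frac{K+\lambda I}{1+\epsilon}\preceq\widetilde K+\lambda I\preceq\frac{K+\lambda I}{1-\epsilon}.
\end{equation}
We place no restriction on how the monomials or their weights are chosen.

A \emph{$p$-pass sampler} is given $n,d,\lambda,\epsilon$ and an integer $s\ge s_\lambda$. It reads the entries of $X$ in $p$ passes and retains at most $S$ bits between consecutive entries. From its final state it outputs a sampling matrix with at most $m$ rows, which must be valid with probability at least $2/3$. It has unlimited computation and a free read-only random string. The entries and $\lambda$ are fixed-point numbers with $O(\log n)$ bits. The stream is in \emph{row order} if it lists the first coordinate of all the points, then the second, and so on.

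The algorithm of \cite{WZ20} has $m=O(s\epsilon^{-2}\log n)$. It accesses $X$ only to compute linear sketches and to select and fetch rows. It can thus be run in row order with $O(q\log n)$ passes, storing $\poly(q,\log n)\cdot ns/\epsilon^2$ numbers. For the Gaussian kernel on points with $\|x_i\|^2\le r$, one takes $q=O(r+\log n)$. For the linear kernel, on the other hand, the factor $n$ is unnecessary. A one-pass sketch of $O(d^2)$ numbers gives a spectral approximation of $XX^\top$ \cite{CW09}, which suffices for sampling. This raises our question.

\medskip
\noindent{\bf Q:} \emph{For a nonlinear kernel, how much memory per data point does it take to find $\widetilde O(s/\epsilon^2)$ weighted monomials that satisfy \eqref{eq:spec}?}\footnote{The notations $\widetilde O$ and $\widetilde\Omega$ suppress powers of $\log n$.}

\subsection{Our Results}
Our first theorem answers {\bf (Q)} once the degree or the squared radius is logarithmic.

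\begin{theorem}\label{thm:log}
There is a constant $c>0$ such that the following holds for all large $n$. Let $q\ge4\log_2n$ be an integer, and suppose that
\[
0<\epsilon\le\tfrac12,\qquad q^3\le s\le\frac{\epsilon^2n}{16},\qquad 1\le m\le\frac{c\,s^2}{\epsilon^2q^3}.
\]
Then every $p$-pass sampler for the degree-$q$ polynomial kernel satisfies
\[
pS=\Omega\left(\frac{ns}{\epsilon^2q^6}\right),
\]
even in row order and with $d\le2s/\epsilon^2$. The same holds for the Gaussian kernel on datasets with $\|x_i\|^2\le3q$.
\end{theorem}

For $s\ge q^5$, the range of $m$ includes the sample size of \cite{WZ20}. So for polylogarithmic $q\ge4\log_2n$, the memory of that algorithm is optimal in $n$, $s$ and $\epsilon$ simultaneously, up to logarithmic factors. Allowing a list of almost quadratic length does not help. For comparison, an entire Nystr\"om embedding consists of only $\widetilde O(ns/\epsilon)$ numbers \cite{MM17}.

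Our second theorem needs neither a large degree nor a large radius.

\begin{theorem}\label{thm:sqrt}
For every $\delta>0$ there is $\beta>0$ such that the following holds for all large $s$. Let $n\ge4s$, $\epsilon=1/2$ and $m\le s^{1+\beta}$. Then every $p$-pass sampler for the polynomial kernel of any degree $2\le q\le n$, or for the Gaussian kernel on the unit ball, satisfies $pS\ge ns^{1/2-\delta}$, even in row order and with $d\le s$.
\end{theorem}

Section~\ref{sec:dot} extends this bound to all non-affine dot-product kernels with nonnegative Taylor coefficients. For a fixed degree, the exponent $1/2$ cannot be increased.

\begin{theorem}\label{thm:upper}
Fix $q\ge2$. For $2\le d\le n$, $s\ge1$ and $0<\epsilon\le1/2$, the degree-$q$ polynomial kernel has a three-pass sampler that works for any order of the entries, with $m=O(s\epsilon^{-2}\log n)$ and
\[
S=O(n\sqrt s\log^2n)+d^{O(q)}\log^2n.
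\]
\end{theorem}

This sampler serves to show that Theorem~\ref{thm:sqrt} is tight, and we make no claim about its running time. Its use of more than one pass is necessary.

\begin{theorem}\label{thm:one}
Let $s$ be large, $n\ge2s$, $\epsilon=1/2$ and $s\le m\le n$. Every one-pass sampler for the quadratic kernel that works for any order of the entries has $S=\Omega(ns)$, even with $d=O(m)$.
\end{theorem}

To compare these bounds, take $q=2$ and $\epsilon=1/2$. Let $m$ and $d$ be suitable multiples of $s\log n$, and let $n$ be a large fixed power of $s$. Then the optimal memory per point is $s^{1\pm o(1)}$ with one pass, where one can store $X$. It is $s^{1/2\pm o(1)}$ with three passes, and polylogarithmically many passes do no better.

{\bf Scope of the lower bounds:} The proofs of Theorems~\ref{thm:log} and~\ref{thm:sqrt} bound the total communication among servers that hold different coordinates of the same points. Up to a factor $O(\log n)$, the same bounds therefore apply to the number of linear measurements of $X$ with $O(\log n)$-bit coefficients, however adaptively they are chosen. Our bounds concern monomial sampling, and not other embeddings. They do not apply to streams that list whole points one after another, and they are not bounds on time with random access to $X$.

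\subsection{Prior Work}
Ahle et al.\ \cite{AKK20} gave oblivious sketches for the polynomial and Gaussian kernels, and \cite{WZ20} uses these sketches inside a recursive leverage score sampler. Woodruff and Zandieh \cite{WZ22} later removed the dependence on $q$ from the leading term of the running time for dense data. Both samplers maintain the $m\times n$ matrix $\Pi\Phi$ throughout the recursion. Theorem~\ref{thm:log} shows that a state of about this size is unavoidable at logarithmic degree. Theorem~\ref{thm:upper} reduces it by a factor of about $\sqrt s/\epsilon^2$ at fixed degree, when $n$ is large.

Known lower bounds for kernel approximation measure other resources. Musco and Woodruff \cite{MW17} reduce matrix multiplication to relative-error low-rank approximation of $K$. Fernandez, Woodruff and Yasuda \cite{FWY19} bound the number of kernel evaluations needed for ridge regression, which does not constrain algorithms that read $X$. Song, Xie and Zhou \cite{SXZ25} prove one-pass lower bounds, linear in a side length of $A$, for $\ell_2$-sampling from a Kronecker power of $A$ applied to a vector. There the sampling distribution is prescribed. We know of no earlier memory lower bound for nonlinear kernels that applies to all samplers satisfying \eqref{eq:spec}.

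The closest results come from communication complexity. Van Gucht, Williams, Woodruff and Zhang \cite{GWWZ15} show that listing the $s$ nonzero entries of a Boolean matrix product with inner dimension $n$ costs about $n\sqrt s$ bits. A sampler, however, only has to list a \emph{superset} of the relevant monomials, and in Theorem~\ref{thm:sqrt} this superset may be polynomially larger. We handle this with the Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov \cite{AMS12}. Graphs of this kind were used for streaming lower bounds on matchings in \cite{GKK12}. Dershowitz, Oshman and Roth \cite{DOR21} show that set disjointness under product distributions needs nearly linear communication when there are logarithmically many players. This phenomenon underlies Theorem~\ref{thm:log}. We prove the version that we need (Lemma~\ref{lem:hit}), because our algorithm gets to choose which sets are intersected.

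\subsection{Our Techniques}
The difficulty is that a sampler has many correct outputs, and a correct output may reveal very little about the data.

For Theorem~\ref{thm:log} we use the \emph{upper} inequality in \eqref{eq:spec}. A fixed part of the dataset forces every valid $\Pi$ to give large weight to $\Omega(s/(\epsilon^2q^2))$ monomials. They have disjoint sets of variables, each spread over the whole stream. The remaining points have random supports. If one of these supports contains one of the heavy monomials, then a diagonal entry of $\widetilde K$ is too large. So the algorithm must rule out about $ns/(\epsilon^2q^3)$ independent rare events, each of which depends on many distant parts of the stream.

For Theorem~\ref{thm:sqrt} we use the \emph{lower} inequality. Every point carries a disjointness instance of size nearly $\sqrt s$, placed on an induced matching of an almost complete graph. Non-edges are few, and they determine the statistical dimension. An intersection forces the sampler to output one particular edge. There are many more than $m$ edges, so the output excludes almost all locations for the intersection.

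Theorem~\ref{thm:upper} rests on a geometric fact. The vectors $z$ for which $z^{\otimes q}$ is within $\delta$ of a given $s$-dimensional subspace can be described to accuracy about $\sqrt\delta$ with only $\widetilde O(\sqrt s)$ bits. Linearizing the feature map at this description squares the error, back to about $\delta$. A second pass can then estimate the leverage score of each point by a linear sketch.

\section{Preliminaries}
For a tuple $\alpha$, let $|\alpha|$ be its length, $\supp\alpha$ the set of its entries, and $\alpha(A)$ the number of its entries in a set $A$, counted with multiplicity. We write $\e_j$ for standard basis vectors, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

Let $\|u\|_\lambda^2=\|\Phi u\|^2+\lambda\|u\|^2$. If $\Pi$ is valid and $\epsilon\le1/2$, then $\pm(\widetilde K-K)\preceq2\epsilon(K+\lambda I)$. Together with \eqref{eq:spec}, this gives, for all $u,v\in\RR^n$,
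\begin{gather}
|u^\top(\widetilde K-K)v|\le2\epsilon\|u\|_\lambda\|v\|_\lambda,\label{eq:bil}\\
\tfrac23\|\Phi u\|^2-\lambda\|u\|^2\le\|\Pi\Phi u\|^2\le2\|u\|_\lambda^2.\label{eq:quad}
\end{gather}
If the rows, or the columns, of $\Phi$ are split into two matrices $\Phi_1$ and $\Phi_2$, then Weyl's inequalities give
\begin{equation}\label{eq:dim}
s_\lambda\le\operatorname{rank}\Phi_1+\|\Phi_2\|_F^2/\lambda.
\end{equation}

We use two classical bounds for public-coin protocols with error $1/3$. Deciding whether two subsets of $[L]$ are disjoint, given that they share at most one element, takes $\Omega(L)$ bits \cite{KS92,Raz92}. A single message from which the receiver can recover any one chosen bit of an $L$-bit string has length $\Omega(L)$ \cite{KNR99}.

\section{Lower Bounds and Analysis}

\subsection{Logarithmic Degree and Radius}
We treat the two kernels of Theorem~\ref{thm:log} together. Let $d\in[s/\epsilon^2,2s/\epsilon^2]$ be a multiple of $q$, so that $q^3\le d\le n/8$. Split $[d]$ into consecutive blocks $B_1,\dots,B_q$ of equal size.

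We describe a point by a vector $y\in\RR^d$. For the polynomial kernel the point is $x=y/\sqrt d$, and for the Gaussian kernel it is $x=y\sqrt{q/d}$. In both cases its feature at $\alpha$ equals
\[
\sqrt{\pi(\alpha)}\;\kappa(y)\,y^\alpha,
\]
where $\pi$ is the distribution that draws a length and then draws that many independent uniform coordinates. The two cases are as follows.
\begin{itemize}
\item \emph{Polynomial kernel.} The length is $q$ and $\kappa=1$. Put $F(z)=z^q$ and $\mathcal T=\{q\}$.
\item \emph{Gaussian kernel.} The length is Poisson with mean $q$, and $\kappa(y)^2=e^{q(1-\|y\|^2/d)}$. Put $F(z)=e^{q(z-1)}$ and $\mathcal T=\mathbb Z\cap[q/2,2q]$.
\end{itemize}
In both cases $\EE_{\alpha\sim\pi}\,y^\alpha=F(\frac1d\sum_ay_a)$. For $b\ge0$ we have $F(1+b)\le e^{qb}$ and $F(1+2b)\le F(1+b)^2$. Call $y$ \emph{balanced} if $|\|y\|^2/d-1|\le3/q$. A balanced point has $\kappa(y)^2\ge e^{-3}$, and its diagonal entry in $K$ is at most $e^3<21$.

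\begin{definition}[Hard Dataset]\label{def:hard}
Let $\lambda=\lceil21n/s\rceil$, $\rho=\sqrt{d/q}$, $\mu=1/(1000m\lambda)$ and $\theta_t=\mu^{1/t}$. The dataset has five kinds of points.
\begin{enumerate}
\item \emph{Coordinate probes:} $\lfloor n/(4d)\rfloor$ copies of $y^{(a)}=\one+(\rho-1)\e_a$, for each $a\in[d]$.
\item \emph{Block probes:} $\lfloor n/(4q+8)\rfloor$ copies of $\one+\sum_{a\in B_j}\e_a$, for each $j\in[q]$.
\item \emph{Radial probes}, for the Gaussian kernel only: $\lfloor n/(4q+8)\rfloor$ copies of each of $2^{1/2}\one$ and $2^{-1/2}\one$.
\item \emph{Random points:} for each $t\in\mathcal T$, $n_0=\lfloor n/(8q)\rfloor$ points \emph{of type $t$}. Their entries are independent, and equal $\theta_t^{-1/2}$ with probability $\theta_t$ and $0$ otherwise.
\item Copies of $\one$, filling the remaining columns, of which there are at least $n/4$.
\end{enumerate}
\end{definition}

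The assumptions give $n^{-2}\le\mu<1$. Every $t\in\mathcal T$ is at least $2\log_2n$, so $\theta_t\ge1/2$. By Hoeffding's inequality, a random point is unbalanced with probability at most $2e^{-4d/q^2}\le n^{-2}$. So with probability at least $1-1/n$, all points except the radial probes are balanced. On this event $s_\lambda\le\tr(K)/\lambda\le s$, and in the Gaussian case $\|x_i\|^2\le2q$.

For readability we use real entries. Rounding the scale of $x$ and the constants $\rho$, $2^{\pm1/2}$ and $\theta_t^{-1/2}$ to within $n^{-10}$ changes the estimates in this section by factors $1\pm o(1)$, which their constants absorb.

For a sampling matrix $\Pi$, define the measure $\nu(\alpha)=\pi(\alpha)(\Pi^\top\Pi)_{\alpha\alpha}$. The entry of $\widetilde K$ at the points $y,y'$ is then
\[
\kappa(y)\kappa(y')\sum_\alpha\nu(\alpha)\,y^\alpha y'^\alpha.
\]

\begin{definition}[Packing]
Let $\ell=\lceil c_1d/q^2\rceil$ and $h=\log_4q+C_1$, where $c_1$ is a small and $C_1$ a large absolute constant. A \emph{packing} of $\Pi$ is a list of $\ell$ tuples with pairwise disjoint supports, each of which satisfies
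\[
\nu(\alpha)\ge\frac1{10m},\qquad|\alpha|\in\mathcal T,\qquad\max_j\alpha(B_j)\le h.
\]
\end{definition}

Whether a list is a packing depends on $\Pi$ alone, and not on the random points.

\begin{lemma}\label{lem:pack}
Every valid $\Pi$ with at most $m$ rows has a packing. Moreover, if $\alpha$ belongs to any packing of a valid $\Pi$, then no balanced random point of type $|\alpha|$ is nonzero on all of $\supp\alpha$.
\end{lemma}

\begin{proof}
For a non-random point $y$, let $w_y\in\RR^n$ be the vector that averages its copies. Thus $\Phi w_y$ is the feature vector of $y$, and $\|w_y\|^2$ is the inverse of the number of copies. Since $\lambda\|w_\one\|^2\le88/s$, inequality \eqref{eq:quad} shows that $\nu$ has total mass at least $0.6$. We now bound the mass of four classes of tuples by $0.1$ each.

\emph{Light tuples.} The measure $\nu$ has at most $m$ atoms. Those with $\nu(\alpha)<1/(10m)$ therefore have mass at most $0.1$.

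\emph{Tuples concentrated in a block.} A block or radial probe $y$ has $\|w_y\|_\lambda^2\le21+O(q/s)=O(1)$. For the $j$th block probe, \eqref{eq:quad} gives $\sum_\alpha\nu(\alpha)4^{\alpha(B_j)}=O(1)$. So the tuples with $\max_j\alpha(B_j)>h$ have mass $O(q4^{-h})$, which is at most $0.1$ for large $C_1$.

\emph{Tuples of the wrong length.} These occur only for the Gaussian kernel. The radial probes give
\[
\sum_\alpha\nu(\alpha)e^{q(1-\zeta)}\zeta^{|\alpha|}=O(1)\qquad\text{for }\zeta\in\{1/2,2\}.
\]
For $\zeta=1/2$, a tuple with $|\alpha|<q/2$ has coefficient at least $(e/2)^{q/2}$. For $\zeta=2$, a tuple with $|\alpha|>2q$ has coefficient at least $(4/e)^q$. These tuples thus have mass $e^{-\Omega(q)}\le0.1$.

\emph{Tuples meeting a given small set.} Fix $A\subseteq[d]$ with $|A|\le2c_1\rho^2$, and let
\[
u=\sum_{a\in A}\left(\frac{w_{y^{(a)}}}{\kappa(y^{(a)})}-w_\one\right),\qquad g_a(\alpha)=\rho^{\alpha(\{a\})}-1\ge0.
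\]
Then $(\Phi u)_\alpha=\sqrt{\pi(\alpha)}\sum_{a\in A}g_a(\alpha)$. Put $b=(\rho-1)/d$, so that $qb\le1/\rho$. For $a\ne a'$,
\begin{align*}
\EE_\pi g_a&=F(1+b)-1\le2/\rho,\\
\EE_\pi g_a^2&\le F(1+\rho^2/d)\le e,\\
\EE_\pi g_ag_{a'}&=F(1+2b)-2F(1+b)+1\le(F(1+b)-1)^2\le4/\rho^2.
\end{align*}
Hence $w_\one^\top Ku\le2|A|/\rho$ and $\|\Phi u\|^2=O(|A|)$. Counting copies gives
\[
\lambda\|u\|^2=O\left(\frac ns\cdot\frac{|A|d+|A|^2}{n}\right)=O(|A|/\epsilon^2).
\]
Since $\|w_\one\|_\lambda=O(1)$, inequality \eqref{eq:bil} yields
\[
(\rho-1)\,\nu\{\alpha:\alpha(A)>0\}\le w_\one^\top\widetilde Ku\le\frac{2|A|}\rho+O(\sqrt{|A|})=O(\sqrt{c_1}\,\rho).
\]
For small $c_1$, the tuples meeting $A$ have mass at most $0.1$.

Now choose a packing greedily. As long as fewer than $\ell$ tuples have been chosen, the union $A$ of their supports has size at most $2q(\ell-1)\le2c_1\rho^2$. Mass at least $0.2$ lies outside the four classes, so one more tuple can be added.

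Finally, suppose that a balanced random point $x_i$ of type $t=|\alpha|$ is nonzero on $\supp\alpha$. Then
\[
\widetilde K_{ii}\ge e^{-3}\nu(\alpha)\theta_t^{-t}\ge\frac{e^{-3}}{10m\mu}=100e^{-3}\lambda>4\lambda\ge2(K_{ii}+\lambda),
\]
which contradicts \eqref{eq:quad}.
\end{proof}

The next lemma says that independent players need a great deal of information to avoid many rare coincidences. We measure relative entropy in nats.

\begin{lemma}\label{lem:hit}
Let $Y\in\{0,1\}^{L\times q}$. Under a law $P$, suppose that the entries are independent, with means $\theta_{\tau j}\ge\theta_*>0$, and that $\prod_j\theta_{\tau j}\ge\mu$ for every row $\tau$. Let $Q$ be any law under which the $q$ columns are independent. Then
\[
Q[\,Y\text{ has no all-ones row}\,]\le e^{-\mu L/4}+\frac{16q}{\theta_*L}\,\mathrm{KL}(Q\|P).
\]
\end{lemma}

Appendix~\ref{app:hit} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
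Run the sampler on the hard dataset in row order. Say that it \emph{succeeds} if all random points are balanced and the output is valid. We can fix its random string so that it succeeds with probability at least $2/3-1/n$.

Let $\Gamma$ be the sequence of its states at the end of each block in each pass. It has at most $pqS$ bits and determines $\Pi$. The event $\Gamma=\gamma$ is a conjunction of conditions on the individual blocks of rows. So the blocks remain independent given $\Gamma=\gamma$.

If the output for $\gamma$ has no packing, the sampler fails, by Lemma~\ref{lem:pack}. Otherwise fix one packing for this $\gamma$. Let $\tau$ range over the pairs $(\alpha,i)$ in which $\alpha$ is in the packing and $x_i$ is a random point of type $|\alpha|$. There are $L=\ell n_0=\Omega(nd/q^3)$ such pairs. Let $Y_{\tau j}$ indicate that $x_i$ is nonzero on all of $\supp\alpha\cap B_j$.

These indicators depend on disjoint sets of entries of $X$, so they are independent under the unconditioned law $P$. Their means are at least $2^{-h}$. The product of the means in a row is $\theta_{|\alpha|}^{|\supp\alpha|}\ge\mu$. Let $Q$ be their law given $\Gamma=\gamma$. Its columns are independent, and data processing gives $\mathrm{KL}(Q\|P)\le\ln(1/\Pr[\Gamma=\gamma])$.

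By Lemma~\ref{lem:pack}, success requires that $Y$ have no all-ones row. Apply Lemma~\ref{lem:hit} and average over $\gamma$. Since the entropy of $\Gamma$ is at most $pqS$, we get
\[
\frac23-\frac1n\le e^{-\mu L/4}+\frac{16q\,2^h}{L}\cdot pqS.
\]
Here $\mu L=\Omega(s^2/(\epsilon^2q^3m))$, which is at least $12$ when $c$ is small. As $2^h=O(\sqrt q)$, we conclude that $pS=\Omega(L/q^{5/2})=\Omega(ns/(\epsilon^2q^6))$.
\end{proof}

\subsection{Small Degree and Radius}\label{sec:sqrt}
A matching in a graph is \emph{induced} if its vertices span no other edge. We use the following consequence of Theorem~2.6 of \cite{AMS12}.

\begin{lemma}[Alon, Moitra and Sudakov]\label{lem:ams}
For every $\delta\in(0,1/4)$ there are $g\in(7/4,2)$ and an integer $C\ge2$ with the following property. For every large power $N$ of $C^2$, some graph on $N$ vertices has at most $N^g$ non-edges, and its edges can be partitioned into at most $N^{1+\delta}$ induced matchings.
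\end{lemma}

Assume $\delta<1/4$, and take the largest such $N$ with $5N^g\le s$. Then $N=\Theta(s^{1/g})$. Let $\beta=1/g-1/2<1/14$, so that $m\le s^{1+\beta}=o(N^2)$.

Cut the matchings into pieces of size $\ell=\lfloor N^{1-\delta}/8\rfloor$ and ignore the remainders, which contain at most $N^2/8$ edges. This leaves $t$ edge-disjoint induced matchings with $t\ell\ge N^2/4$ and $t=O(N^{1+\delta})\le s$. Orient their edges arbitrarily. Let $n'=\lfloor n/4\rfloor\ge t$, and assign the matchings cyclically to the indices $i\in[n']$. A position $(i,j)\in[n']\times[\ell]$ is \emph{labelled} by the $j$th edge of the matching assigned to $i$. Each edge labels at most $2n'/t$ positions.

\begin{definition}[Matching Dataset]
Alice and Bob hold subsets of $[n']\times[\ell]$ with at most one common element. Each player owns one coordinate for every vertex, so there are $2N$ coordinates. A pair of distinct coordinates is \emph{free} if their vertices are equal or non-adjacent.

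For $i\in[n']$, define $y_i\in\{0,1\}^{2N}$ as follows. For each position $(i,j)$ in her set, Alice puts a $1$ in her coordinate for the tail of its label. For each position $(i,j)$ in his set, Bob puts a $1$ in his coordinate for the head of its label. Add the \emph{anchors} $0$, all $\e_a$, and $\e_a+\e_b$ for all free pairs $\{a,b\}$. Finally, add $2y$ for each vector $y$ listed so far, and pad with copies of $0$ to obtain $n$ vectors.
\end{definition}

There are at most $4N^g+3N+1\le s$ anchors, so the list fits. Since the matchings are induced, all pairs in the support of any vector are free, with one exception. A common element $(i,j)$ of the two sets gives one non-free pair in the support of $y_i$, namely the two ends of its label.

Let $\eta\in[n^{-7}/2,n^{-7}]$ be a power of two. A vector $y$ represents the point $x=(1,\eta y)$ for the polynomial kernel, and $x=\eta y$ for the Gaussian kernel. Every row of $\Phi$ is then a constant multiple of $\kappa(y)$ times a monomial in $y$, and the kernel has the form
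\begin{equation}\label{eq:form}
\kappa(y)\kappa(y')\sum_{j\ge0}b_j\eta^{2j}\langle y,y'\rangle^j,
\end{equation}
with $\frac12\le\kappa\le1$ on the data, $b_2\ge1/n$, and $b_j\le n^j$ for $j\ge3$. Indeed, $\kappa=1$ and $b_j=\binom qj$ in the first case, while $\kappa(y)=e^{-\eta^2\|y\|^2/2}$ and $b_j=1/j!$ in the second. By the degree of a row we mean its degree in $y$. Set $\lambda=2n^7\eta^6$.

\begin{lemma}\label{lem:edge}
The matching dataset has $s_\lambda\le s$. If the two sets intersect and $\{a^*,b^*\}$ is the resulting non-free pair, then every valid $\Pi$ selects a row whose monomial is $y_{a^*}y_{b^*}$.
\end{lemma}

\begin{proof}
Let $\Phi_1$ consist of the rows of degree at most two, and $\Phi_2$ of the others. Since $\|y\|^2\le4N\le n$,
\[
\|\Phi_2\|_F^2\le n\sum_{j\ge3}(n^2\eta^2)^j\le\lambda.
\]
The monomials of degree at most two that do not vanish on the data are $1$, the $y_a$, the $y_a^2$, the free pairs, and at most one more pair. So $\operatorname{rank}\Phi_1\le4N^g+5N+2\le s-1$, and \eqref{eq:dim} gives $s_\lambda\le s$.

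Suppose that $\{a^*,b^*\}$ lies in the support $A$ of $y_i$. For a polynomial $P$, define
\begin{align*}
\Lambda(P)={}&P(y_i)-P(0)-\sum_{a\in A}\big(P(\e_a)-P(0)\big)\\
&-\sum_{\text{free }\{a,b\}\subseteq A}\big(P(\e_a+\e_b)-P(\e_a)-P(\e_b)+P(0)\big).
\end{align*}
If $\deg P\le2$, then $\Lambda(P)$ is the coefficient of $y_{a^*}y_{b^*}$ in $P$, as one checks on monomials. The functional $\Lambda$ is a combination of evaluations at vectors of the dataset, with total absolute weight at most $2+2|A|^2\le4N^2$. Dividing each weight by $\kappa$ gives a vector $w\in\RR^n$ with $\|w\|\le n^2$, such that $\Phi w$ applies $\Lambda$ to the monomial of each row. By \eqref{eq:form}, the rows with monomial $y_{a^*}y_{b^*}$ contribute $2b_2\eta^4$ to $\|\Phi w\|^2$. So \eqref{eq:quad} gives
\begin{equation}\label{eq:big}
\|\Pi\Phi w\|^2\ge\eta^4/n-\lambda n^4.
\end{equation}

We must exclude that $\Pi$ obtains this mass by giving huge weights to rows of higher degree. Define $w'$ like $w$, using the doubled vectors, and let $v=w'-4w$. In a row of degree $j$, the entry of $\Phi v$ is $2^j-4$ times the entry of $\Phi w$. Since $\Phi w$ vanishes in degrees $0$ and $1$, we have $\Phi_1v=0$. Hence $\|\Phi v\|^2\le\lambda\|v\|^2$, and \eqref{eq:quad} gives $\|\Pi\Phi v\|^2\le4\lambda\|v\|^2\le100\lambda n^4$.

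If $\Pi$ selects no row with monomial $y_{a^*}y_{b^*}$, then only rows of degree at least three contribute to $\Pi\Phi w$. It follows that $\|\Pi\Phi w\|^2\le\|\Pi\Phi v\|^2/16\le7\lambda n^4$. With \eqref{eq:big}, this gives $\eta^4/n\le16n^{11}\eta^6$, which is false because $\eta\le n^{-7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Put Alice's rows, and the constant row if there is one, before Bob's rows. The players simulate the sampler with at most $2pS$ bits of communication, and Bob obtains $\Pi$. Each selected row whose monomial is a non-free pair names an edge. Bob sends these edges, together with his bits at all the positions that they label. This takes
\[
O(m\log N)+\frac{2mn'}t\le O(m\log N)+\frac{8m}{N^2}\,n'\ell=o(n'\ell)
\]
bits. Alice reports an intersection if she sees one. She never errs on disjoint sets. By Lemma~\ref{lem:edge}, she finds a common element with probability at least $2/3$ when there is one. The disjointness bound now gives $pS=\Omega(n'\ell)=\Omega(ns^{(1-\delta)/g})$, which exceeds $ns^{1/2-\delta}$ for large $s$.
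\end{proof}

Theorem~\ref{thm:one} is proved in Appendix~\ref{app:one}.

\subsection{Generalization to dot-product Kernels}\label{sec:dot}
Let $f(z)=\sum_ja_jz^j$ have nonnegative coefficients and a positive radius of convergence. The kernel $f(\langle x,x'\rangle)$ has the features $\sqrt{a_{|\alpha|}}\,x^\alpha$. Choose a power of two $\xi$ such that $\xi^2$ is less than the radius of convergence, and represent $y$ by $x=(\xi,\eta y)$. The kernel then has the form \eqref{eq:form}, with $\kappa=1$ and $b_j=f^{(j)}(\xi^2)/j!$. These coefficients grow at most exponentially, and $b_2>0$ unless $f$ is affine.

Section~\ref{sec:sqrt} uses nothing else about the kernel. So Theorem~\ref{thm:sqrt} holds for every such non-affine $f$, once $s$ is large in terms of $f$ and $\delta$.

\section{A Matching Algorithm for Fixed Degree}
The square root in Theorem~\ref{thm:upper} comes from the following covering bound.

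\begin{lemma}\label{lem:cover}
Let $q\ge2$ and $k\ge1$, and let $V\subseteq\RR^{d^q}$ be a subspace of dimension at most $k$. For $j\in[d]$ and $\delta>0$, let
\[
Z_{j,\delta}=\{z\in[-1,1]^d:\ z_j=1,\ \dist(z^{\otimes q},V)\le\delta\}.
\]
Then $Z_{j,\delta}$ is covered by $\exp(O(\sqrt k\log(2+1/\delta)))$ balls of radius $O(\sqrt{d\delta})$ with centers in $Z_{j,\delta}$.
\end{lemma}

\begin{proof}
We first treat a single scale. Let $W\subseteq\RR^{d\times d}$ be a subspace of dimension at most $k$, with orthogonal projection $P_W$. Let $Y$ be a nonempty $\frac12$-separated subset of the unit ball such that $E_y=yy^\top-P_W(yy^\top)$ has $\|E_y\|_F\le\eta_0$ for all $y\in Y$. We claim that $\log|Y|=O(\sqrt k)$ if $\eta_0$ is a small absolute constant.

Let $g$ be a standard Gaussian vector and $Q=gg^\top-I$. Sudakov's inequality \cite{Ver18} gives a constant $c_2>0$ with
\[
c_2\log|Y|\le\EE\max_{y\in Y}\langle g,y\rangle^2\le1+\EE\|P_WQ\|_F+\EE\max_{y\in Y}\langle Q,E_y\rangle.
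\]
Every matrix $A$ satisfies $\EE\langle Q,A\rangle^2\le2\|A\|_F^2$, so $\EE\|P_WQ\|_F\le\sqrt{2k}$. By the Hanson--Wright inequality \cite{Ver18}, $\langle Q,E_y\rangle$ has subexponential norm $O(\eta_0)$. The last term is therefore $O(\eta_0\log(2|Y|))$, and the claim follows.

Now let $c\in Z_{j,\delta}$, and put $A_c=I-c\e_j^\top$. The Kronecker product $L_c=A_c\otimes A_c\otimes(\e_j^\top)^{\otimes(q-2)}$ has operator norm at most $4d$. It maps $z^{\otimes q}$ to $(z-c)(z-c)^\top$ whenever $z_j=1$. If $z\in Z_{j,\delta}$ and $\|z-c\|\le R$, then $y=(z-c)/R$ lies in the unit ball and
\[
\dist(yy^\top,L_cV)\le4d\delta/R^2.
\]
Suppose that $R^2\ge4d\delta/\eta_0$, and apply the claim to a maximal $\frac12$-separated set of these vectors $y$. It shows that the part of $Z_{j,\delta}$ within distance $R$ of $c$ is covered by $e^{O(\sqrt k)}$ balls of radius $R/2$, centered in $Z_{j,\delta}$. Start with one ball of radius $2\sqrt d$, and repeat until $R^2<4d\delta/\eta_0$. This takes $O(\log(2+1/\delta))$ steps.
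\end{proof}

Below, $\phi_i=x_i^{\otimes q}$. We ignore zero points, and we may assume that $s\le d^q$.

\medskip
\noindent{\bf Algorithm 1} (\textsc{Three-Pass Sampler}).
\begin{enumerate}
\item \emph{First pass.} Store the points of a set $U$ that contains each index independently with probability $1/d$. For every $i$, store an entry $\xi_i$ of $x_i$ of largest magnitude. Also store $Gx_i$, where $G$ is a random sign matrix with $O(\sqrt s\log n)$ rows.
\item Let $\Sigma_U=\sum_{i\in U}\phi_i\phi_i^\top$ and $M=(\Sigma_U+\lambda I)^{-1/2}$. Let $V$ be the span of the eigenvectors of $\Sigma_U$ with eigenvalue at least $\lambda$. Use Lemma~\ref{lem:cover} and $Gx_i$ to find an approximation $c_i$ of $z_i=x_i/\xi_i$.
\item \emph{Second pass.} Estimate $\|M\widetilde\phi_i\|$ for every $i$, where
\[
\widetilde\phi_i=\xi_i^q\Big(c_i^{\otimes q}+\sum_{a=1}^qc_i^{\otimes(a-1)}\otimes(z_i-c_i)\otimes c_i^{\otimes(q-a)}\Big).
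\]
Add a bound on the linearization error to obtain $\hat t_i\ge\|M\phi_i\|$.
\item \emph{Third pass.} Store each $x_i$ independently with probability $p_i=\min(1,Cd^q\hat t_i^2\log n)$, where $C$ is a large constant.
\item Use these points to overestimate the ridge leverage scores of the rows of $\Phi$, and sample $\Pi$ from the overestimates.
\end{enumerate}

{\bf Overview of Algorithm 1:} The uniform sample $U$ explains all but a few of the points, and the task is to find the exceptions. The score $\|M\phi_i\|$ identifies them, but it depends nonlinearly on $x_i$. After the first pass, $\widetilde\phi_i$ is a known affine function of $x_i$, so its score can be estimated with $O(\log n)$ counters. Losing a factor $d^{O(q)}$ in these estimates affects only the number of points stored in the third pass. Appendix~\ref{app:upper} gives the details.

\appendix
\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}
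Reveal the rows in order. Let $\hat\theta_{\tau j}$ be the probability under $Q$ that $Y_{\tau j}=1$, given the earlier entries of column $j$. The columns are independent under $Q$. So, given all earlier rows, the entries of row $\tau$ are independent with means $\hat\theta_{\tau j}$. Writing $\mathrm{kl}$ for the relative entropy between two bits, the chain rule gives
\[
\EE_Q\sum_\tau D_\tau=\mathrm{KL}(Q\|P),\qquad\text{where }D_\tau=\sum_j\mathrm{kl}(\hat\theta_{\tau j}\|\theta_{\tau j}).
\]
Call row $\tau$ \emph{good} if $D_\tau\le\theta_*/(8q)$. This property is determined by the earlier rows. By Markov's inequality, more than $L/2$ rows are bad with probability at most $16q\,\mathrm{KL}(Q\|P)/(\theta_*L)$.

For $x\in[0,1]$ we have $\mathrm{kl}((1-x)\theta\|\theta)\ge\theta x^2/2$, because the second derivative of $\mathrm{kl}(\cdot\|\theta)$ is at least $1/\theta$ on $(0,\theta)$. Let $x_j=\max(0,1-\hat\theta_{\tau j}/\theta_{\tau j})$. In a good row $\sum_jx_j^2\le1/(4q)$, so $\sum_jx_j\le1/2$. Such a row is all ones with conditional probability
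\[
\prod_j\hat\theta_{\tau j}\ge\mu\prod_j(1-x_j)\ge\mu/2.
\]

Let $N_\tau$ be the number of good rows among the first $\tau$, and let $I_\tau$ indicate that none of the first $\tau$ rows is all ones. Then $I_\tau(1-\mu/2)^{-N_\tau}$ is a nonnegative supermartingale that starts at $1$. Hence
\[
Q[I_L=1,\ N_L\ge L/2]\le(1-\mu/2)^{L/2}\le e^{-\mu L/4}.
\]
Adding the two bounds proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $t_i=\|M\phi_i\|$ and $\Sigma=\Phi\Phi^\top$. Since $\Sigma_U\preceq\Sigma$,
\[
\sum_{i\in U}t_i^2=\tr(\Sigma_U(\Sigma_U+\lambda I)^{-1})\le s.
\]
In particular, $\dim V\le2s$.

\paragraph{Uniform sampling:} We follow the argument of Cohen et al.\ \cite{CLM15}. Let $\sigma_i=\phi_i^\top(\Sigma_{U\setminus\{i\}}+\lambda I)^{-1}\phi_i\ge t_i^2$. This quantity is independent of the event $i\in U$, and on that event $t_i^2=\sigma_i/(1+\sigma_i)$. Therefore
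\begin{equation}\label{eq:unif}
\EE\sum_i\min(1,t_i^2)\le2\,\EE\sum_i\frac{\sigma_i}{1+\sigma_i}=2d\,\EE\sum_{i\in U}t_i^2\le2ds.
\end{equation}

\paragraph{Decoding:} Let $\delta_i=\dist(z_i^{\otimes q},V)$. The eigenvalues of $\Sigma_U+\lambda I$ on $V^\perp$ are less than $2\lambda$, so
\begin{equation}\label{eq:dist}
|\xi_i|^q\delta_i=\dist(\phi_i,V)\le\sqrt{2\lambda}\,t_i.
\end{equation}
Choose a power of two $\delta_0=n^{-O(1)}$ such that $|\xi|^q\delta_0\le\sqrt\lambda/n$ for every possible entry $\xi$. Let $\mathcal N$ be the set of all the centers from Lemma~\ref{lem:cover}, over all $j\in[d]$ and all powers of two $\delta\in[\delta_0,2d^{q/2}]$. Then $\log|\mathcal N|=O(\sqrt s\log n)$. Each $z_i$ lies in $[-1,1]^d$ and has an entry equal to $1$, so
\[
\dist(z_i,\mathcal N)^2=O(d(\delta_i+\delta_0)).
\]

The matrix $G$ is independent of $\mathcal N$. Let $\bar G$ be $G$ divided by the square root of its number of rows. By the Johnson--Lindenstrauss lemma, with probability at least $0.99$ it preserves all the norms $\|z_i-c\|$, $c\in\mathcal N$, within a factor of two. Let $c_i\in\mathcal N$ minimize $\|\bar G(z_i-c)\|$, and put $r_i=2\|\bar G(z_i-c_i)\|$. Both can be computed from the stored data, and
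\begin{equation}\label{eq:dec}
\|z_i-c_i\|^2\le r_i^2=O(d(\delta_i+\delta_0)).
\end{equation}

\paragraph{Linearization:} The segment from $c_i$ to $z_i$ lies in $[-1,1]^d$. Taylor's theorem therefore gives
\[
\|M(\phi_i-\widetilde\phi_i)\|\le\Delta_i:=\lambda^{-1/2}|\xi_i|^qq^2d^{q/2}r_i^2.
\]
By \eqref{eq:dist} and \eqref{eq:dec}, $\Delta_i\le d^{O(q)}(t_i+1/n)$.

In the second pass we accumulate $HM\widetilde\phi_i$, where $H$ is a fresh sign matrix with $O(\log n)$ rows. This is an affine function of $x_i$. Its coefficients are bounded by $n^{O(1)}$ and can be recomputed from the data of the first pass. So counters with $O(\log n)$ bits give any inverse polynomial accuracy. With probability at least $0.99$, we obtain for all $i$ numbers $\widetilde t_i$ with
\[
\|M\widetilde\phi_i\|\le\widetilde t_i\le4\|M\widetilde\phi_i\|+1/n.
\]
Then $\hat t_i=\widetilde t_i+\Delta_i$ satisfies
\begin{equation}\label{eq:est}
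t_i\le\hat t_i\le d^{O(q)}(t_i+1/n).
\end{equation}

\paragraph{Sampling:} Let $\lambda'=\lambda/d^q$. Then $\phi_i^\top(\Sigma+\lambda'I)^{-1}\phi_i\le d^qt_i^2\le d^q\hat t_i^2$. Let $\widetilde\Sigma$ be the sum of $\phi_i\phi_i^\top/p_i$ over the points stored in the third pass. By the matrix Chernoff bound \cite{Tro12}, with probability at least $0.99$,
\[
\tfrac12(\Sigma+\lambda'I)\preceq\widetilde\Sigma+\lambda'I\preceq\tfrac32(\Sigma+\lambda'I).
\]
So $\widehat\Sigma=2\widetilde\Sigma+\lambda'I$ satisfies $\Sigma\preceq\widehat\Sigma\preceq3\Sigma+2\lambda'I$.

The ridge leverage scores of the rows of $\Phi$ are the diagonal entries of $I-\lambda(\Sigma+\lambda I)^{-1}$. Replacing $\Sigma$ by $\widehat\Sigma$ gives overestimates whose sum is at most $3s+2$. Drawing $O(s\epsilon^{-2}\log n)$ independent rows in proportion to such overestimates, with the usual rescaling, gives a valid $\Pi$ with probability at least $0.99$ (see Appendix~B of \cite{WZ20}).

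\paragraph{Memory:} The sketches and counters take $O(n\sqrt s\log^2n)$ bits. The points in $U$ take $O(n\log n)$ bits in expectation. By \eqref{eq:unif} and \eqref{eq:est}, the third pass stores $d^{O(q)}\log n$ points in expectation on the event that the estimates hold. The algorithm stops if either sample exceeds $100$ times its bound. All other objects are recomputed from the stored data and the random string when needed. The total probability of failure is less than $1/3$.\qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
Let $k=\lfloor(s-3)/2\rfloor$, $n'=\lfloor n/4\rfloor$ and $D=100m$. Alice holds $b_1,\dots,b_{n'}\in\{0,1\}^k$, and Bob wants bit $l$ of $b_i$. They share independent uniform matrices $T_1,\dots,T_{n'}\in\{1,\dots,100\}^{D\times k}$, which are independent of the sampler's random string. Points have the form $(z,\eta u)$, with $z\in\{0,1\}$ and $u\in\mathbb Z^{k+D}$. Here $\eta=n^{-O(1)}$ is a sufficiently small power of two, and $\lambda=\eta^3$.

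For each $a\in[n']$ there are two points $(z_a,\pm\eta u_a)$, where $u_a=(b_a,T_ab_a)$. Alice streams all their entries except the $z_a$, and sends the sampler's state to Bob. Bob streams $z_i=1$, and $z_a=0$ for $a\ne i$. He draws a uniform $j\in[D]$ and sets $T=T_i-\e_j\e_l^\top$. He then streams the points $(1,\pm\eta(\e_h,T\e_h))$ for $h\in[k]$, and pads with zero points. He answers $1$ exactly when $\Pi$ selects the product of the coordinate $z$ with coordinate $k+j$ of $u$, in either order.

There are $2k+2$ points with $z=1$. The features of the other points have total squared norm at most $\eta^4n^{O(1)}\le\lambda$. By \eqref{eq:dim}, $s_\lambda\le2k+3\le s$.

\paragraph{The bit is one:} In this case
\[
u_i-\sum_h(b_i)_h\,(\e_h,T\e_h)=(0,\e_j).
\]
The difference between the feature vectors of $(1,\eta u)$ and $(1,-\eta u)$ is linear in $u$, and consists of two copies of $2\eta u$. So some $w$ with $\|w\|^2\le2k+2$ has $\Phi w$ supported on the two rows that Bob tests, with $\|\Phi w\|^2=8\eta^2$. For a valid $\Pi$, inequality \eqref{eq:quad} gives
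\[
\|\Pi\Phi w\|^2\ge\tfrac{16}3\eta^2-(2k+2)\eta^3>0.
\]
Thus Bob answers $1$ with probability at least $2/3$.

\paragraph{The bit is zero:} Now $T_ib_i=Tb_i$, so the stream depends on $(T_i,j)$ only through $T$. For each $j$, the matrix $T$ is within total variation distance $1/100$ of a uniform matrix in $\{1,\dots,100\}^{D\times k}$. If $T$ were exactly uniform and independent of $j$, Bob would answer $1$ with probability at most $m/D$. So he answers $1$ with probability at most $1/50$.

Alice's message therefore lets Bob recover any one of her $n'k$ bits with error at most $1/3$. Hence $S=\Omega(n'k)=\Omega(ns)$.\qed

\end{document}
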